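# Trading Weak Labels for Expert Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Urner, Ben-David and Shamir showed that a large enough sample labeled by a weak teacher saves queries to an expert. We determine how the saving depends on the size $M$ of that sample. We consider proper agnostic learning, to accuracy $\epsilon$, of the hardest class of VC-dimension $d$. Weak examples are drawn at random, and the teacher is $L$-Lipschitz, hesitates on mass at most $\kappa$, and is rarely both confident and wrong. On $[0,1]^n$, with at most $M$ further unlabeled points, the optimal number of expert queries is of order
$$\frac{d}{\epsilon^2}\min\Big\{1,\ \kappa+\frac{L^n}{M}\Big\}^2 .$$
This holds for fixed dimension and confidence thresholds, once $L$, $\kappa/\epsilon$ and $M\epsilon^2/d$ exceed a constant. Plentiful unlabeled data replace this curve by a staircase. For each $k$ and small $\epsilon$, in the worst case over domains with large covering number $R$, the optimal number of queries keeps the same order while $M$ grows from order $R^{1-1/k}$ to order $R^{1-1/(k+1)}$. We find the height of each stair up to universal constants.

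## 1 Introduction

Consider a clinic that wants to train a classifier on its archive of scans. A random part of the archive has been read by trainees, and a specialist can read a few more scans. One trainee's verdict does not reveal whether a case was easy. Several verdicts on nearly identical scans do, because trainees agree on easy cases and disagree on hard ones. The clinic can therefore use the trainees' labels to decide where the specialist's time should go.

Urner, Ben-David and Shamir [13] turned this idea into a learning model and proved that it saves expert queries. Their proof uses enough weak labels to populate almost all of a fine cover of the domain, a number that is exponential in the dimension. Is so large a sample necessary, given that the learner only has to choose a hypothesis from a small class? How much can be saved with a smaller one? Does the unread part of the archive have any value? We answer these questions with matching upper and lower bounds.

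### 1.1 Outline of the model and results

The weak teacher labels $x$ with 1 with probability $\pi(x)$, a similarity-weighted average of the true labels. The main theorem of [13] involves two thresholds $a<b$. The teacher's uncertainty $\min\{\pi,1-\pi\}$ is below $a$ except on mass $\kappa$, and the true label almost always receives probability at least $b$. Let $R$ be the number of cells in a partition on which $\pi$ is nearly constant, so that $R$ is of order $L^n$ on the cube. For $\epsilon\le\kappa$, that theorem gives $O(\kappa d/\epsilon^2)$ expert queries, and its proof takes at least order $R/\epsilon$ weak labels.

Our results concern the same setting: the learner is proper and does not choose which points get weak labels. We take the worst case over classes of VC-dimension $d$.

Theorem 1 gives the trade-off displayed in the abstract, under the conditions stated there. Until $M$ reaches the covering number, the weak teacher saves only a constant factor, however small $\kappa$ is. The number of queries then falls as $1/M^2$. It reaches the bound of [13] at $M\asymp R/\sqrt\kappa$ and stops falling at $M\asymp R/\kappa$.

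Theorem 2 treats a learner that also has many unlabeled points. If $M=R^\alpha$ with $1-\frac1k<\alpha<1-\frac1{k+1}$, then for small $\epsilon$ and large $R$ the optimal number of queries, in the worst case over domains, is $\Theta(\beta_k^2d/\epsilon^2)$. Here
$$\beta_k=\kappa+\sqrt\kappa\,\mathrm{bc}(a,b)^k+\mathrm{bc}(a,1-a)^k,\qquad \mathrm{bc}(u,u')=\sqrt{uu'}+\sqrt{(1-u)(1-u')}.$$
For $\kappa=0$ this is $\Theta\big((4a(1-a))^k d/\epsilon^2\big)$, with steps at $\alpha=\frac12,\frac23,\frac34,\dots$ The hard domain is a subset of Hilbert space. On the cube we prove a coarser lower bound (Corollary 2).

### 1.2 Previous work

The closest work is [13], which contains no lower bounds. We know of no earlier lower bound on the weak sample size in its model. Zhang and Chaudhuri [15] and Chen et al. [3] study active learners that may consult the weak labeler on points of their choice, so the cost we study does not arise there. Hanneke [4] determines the optimal first-order query complexity of agnostic active learning. The saving in that result is governed by the best error in the class, on which we assume nothing. Sheng et al. [10] study repeated weak labeling experimentally.

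Several of our tools are borrowed. We correct cheap guesses with the estimator of Robins, Rotnitzky and Zhao [9] and allocate queries following Neyman [7], a combination developed by Zrnic and Candès [16]. The limiting rate $\kappa^2d/\epsilon^2$ is what such methods give when the uncertain region is known. Our contribution is the dependence on $M$.

The lower bounds use Assouad's method [12], the divergence decomposition familiar from bandit problems [1], and the imitation of label noise by many deterministically labeled points [2]. Hiding information from a sample of size $R^{1-1/k}$ by matching moments is due to Raskhodnikova et al. [8]. Zeng et al. [14] find a related $(R/M)^2$ term, and study the role of a known marginal, in treatment effect estimation with $R$ categories. Their problem has no second, adaptive source of labels.

## 2 Preliminaries

Let $(\mathcal X,\Delta)$ be a metric space, $D$ a distribution on it, and $p:\mathcal X\to\{0,1\}$ the true labeling. We write $B_\rho(x)$ for the closed ball of radius $\rho$ and $\mathrm{Err}(h)=D(h\ne p)$. The *excess error* of $h$ in a class $H$ is $\mathrm{Err}(h)-\inf_{h'\in H}\mathrm{Err}(h')$. Throughout, $d\ge1$ and $0<\epsilon\le1$, and we make the usual measurability assumptions.

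There is a universal $K\ge1$ such that, for every $H$ of VC-dimension at most $d$, points $x_i$, reals $y_i$ and independent uniform signs $\varsigma_i$,
$$\mathbb E\sup_{h\in H}\Big|\sum_i\varsigma_iy_ih(x_i)\Big|\le K\sqrt d\,\|y\|_2. \tag{1}$$
This is Dudley's entropy integral with Haussler's packing bound [5], applied to the measure with weights proportional to $y_i^2$. We put $m=\lceil1280K^2d/\epsilon^2\rceil$.

### 2.1 Similarity notions

A *similarity* $s(x,z)\in[0,1]$ is a continuous non-increasing function of $\Delta(x,z)$ with $s(x,x)=1$. The smoothed labeling is
$$\pi(x)=\frac{\int s(x,z)p(z)\,dD(z)}{\int s(x,z)\,dD(z)}.$$
All our lower bounds use the *landfill* similarities of [13], which equal 1 up to some radius and then fall linearly to a positive floor.

On the cube we take $s=(t+f_\rho)/(1+t)$, where $t>0$ and $f_\rho(x,z)=\min\{1,\max\{0,2-\|x-z\|/\rho\}\}$. If $D(p=1)=1/2$, then
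$$\pi(x)=\frac{t/2+\int f_\rho(x,z)p(z)\,dD(z)}{t+\int f_\rho(x,z)\,dD(z)}. \tag{2}$$
By the quotient rule, the Lipschitz constant of $\pi$ is at most
$$\frac1\rho\,\sup_x\frac{D(B_{2\rho}(x))}{t+D(B_\rho(x))}. \tag{3}$$
Consider a cluster of diameter at most $\rho$ that is more than $4\rho$ away from the rest of the support. If its two labels have equal mass, (2) gives $\pi=1/2$ on it. If it has a single label and mass $\mu$, and
$$t=a\mu/(1-a), \tag{4}$$
then $|\pi-p|=a/2$ on it.

## 3 Weak teachers and mildness properties

A *task* is a triple $(D,p,s)$. Fix $0<a<b<1/2$, $\kappa\in[0,1/2]$ and $L>0$.

**Definition 1.** *A task is* mild *if*

1. $D(\min\{\pi,1-\pi\}\ge a)\le\kappa$ *(niceness);*
2. *the set $E=\{|\pi-p|>1-b\}$ has mass at most $\epsilon/4$ (local conservativeness);*
3. *$\pi$ is $L$-Lipschitz on $\mathcal X$.*

These are the properties used by Theorem 2 of [13], with $a=\eta-\epsilon_0$, $b=\eta+\epsilon_0$ and $\kappa=\psi(a)$ in its notation.

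A learner receives an i.i.d. sample $S$ of $M$ points, each with an independent Bernoulli$(\pi(x))$ weak label, and an independent sample $T$ of $U$ unlabeled points. It adaptively asks the expert for the true labels of sample points and outputs a member of $H$. It knows $a,b,\kappa$ and $L$.

**Definition 2.** *$q^*(M,U)$ is the infimum of the numbers $q$ such that every class on $\mathcal X$ of VC-dimension at most $d$ has a learner that, on every mild task, has expected excess error at most $\epsilon$ and makes at most $q$ queries in expectation.*

Our algorithm does not need to know $s$. Our lower bounds hold even when $s$ is known.

## 4 Our learning algorithm

The algorithm has a scale parameter $A>0$.

1. Select sample points $X_1,\dots,X_m$. Use the weak labels to give each a *guess* $g_i\in[0,1]$ and a *doubt* $r_i\in(0,1]$.
2. Independently query each $X_i$ with probability $\bar r_i=\min\{1,Ar_i\}$. Let $Z_i$ be the indicator of this query.
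3. Set $\tilde Y_i=g_i+(Z_i/\bar r_i)(p(X_i)-g_i)$.
4. Output an $h\in H$ minimizing $\sum_ih(X_i)(1-2\tilde Y_i)$.

There are two versions of Step 1. Both use a partition of $\mathcal X$ into $R$ cells.

**Voting.** This version needs no unlabeled data. Let $\xi=(b-a)/4$. The $X_i$ are the first $m$ points of $S$, and the other points are voters. Suppose the cell of $X_i$ contains $j$ voters, with average weak label $\bar v$. Call the vote *decisive* if $j\ge1$ and $\min\{\bar v,1-\bar v\}\le(a+b)/2$. In that case $g_i$ is the majority label and $r_i=e^{-\xi^2j}$. Otherwise $g_i=0$ and $r_i=1$.

**Grouping.** When $M\ll R$, most cells have no voter, and cells with several voters form a sample biased towards heavy cells. Unlabeled points let us remove this bias without estimating any mass. Fix $k\ge1$ and let
$$N=\max\{4km,\lceil64kR/\epsilon\rceil\},\qquad \vartheta=(4km/N)^{1/k}.$$
Form a pool of $N$ points, taking each independently from $S$ with probability $\vartheta$ and otherwise from $T$. Within each cell, cut the pool into consecutive groups of $k$, *ignoring which points are labeled*, and discard the leftovers. Let $G$ be the number of groups. A group is *complete* if all its members came from $S$. If $S$ runs out, or fewer than $m$ groups are complete, stop and output any hypothesis.

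Otherwise, draw $m$ independent uniform indices from $\{1,\dots,G\}$, and map the distinct indices to complete groups by a uniformly random injection. Let $X_i$ be a uniform member of the $i$-th resulting group, and let $V_i\in\{0,1\}^k$ list that group's weak labels. Set $g_i=g(V_i)$ and $r_i=r(V_i)$, with the functions $g,r$ of Lemma 3.

## 5 Analysis

We analyze the algorithm in 5.1. In 5.2 we reduce lower bounds to a guessing game, and in 5.3 we construct the hard tasks. The two theorems are assembled in 5.4.

### 5.1 The cost of correcting the guesses

We first show that a single number controls the cost of Steps 2–4.

**Lemma 1.** *Suppose that, conditionally on a random element $\mathcal F$, the triples $(X_i,g_i,r_i)$ are i.i.d. with $X_i\sim D_{\mathcal F}$, and that*
$$\mathbb E\Big[r_1+\mathbf 1_{X_1\notin E}\frac{(p(X_1)-g_1)^2}{r_1}\Big]\le A. \tag{5}$$
*Then the expected number of queries is at most $m\min\{1,A^2\}$. The expected excess error with respect to $D_{\mathcal F}$ is at most $\epsilon/8+2\Pr(X_1\in E)$.*

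*Proof.* The first claim follows from $\mathbb E\bar r_1\le\min\{1,A\,\mathbb Er_1\}$.

Up to an additive constant, the error of $h$ under $D_{\mathcal F}$ is $\Phi(h)=\int h(1-2p)\,dD_{\mathcal F}$. The algorithm minimizes the conditionally unbiased estimate $\hat\Phi(h)=\frac1m\sum_ih(X_i)(1-2\tilde Y_i)$. Its expected excess error is therefore at most $\mathbb E\sup_h(\Phi-\hat\Phi)(h)$.

Let $Y_i'=p(X_i)$ if $X_i\in E$ and $Y_i'=\tilde Y_i$ otherwise. Define $\hat\Phi'$ as $\hat\Phi$, with $Y_i'$ in place of $\tilde Y_i$. Given the triple, $\tilde Y_i-p(X_i)=(Z_i/\bar r_i-1)(p(X_i)-g_i)$ has mean zero and mean absolute value at most 2. Its positive part thus has mean at most 1, so
$$\mathbb E\sup_h(\hat\Phi'-\hat\Phi)(h)\le2\Pr(X_1\in E).$$
Since $1/\bar r_i-1\le1/(Ar_i)$, condition (5) gives $\mathbb E(Y_i'-p(X_i))^2\le1$, and hence $\mathbb E(1-2Y_i')^2\le5$. The estimate $\hat\Phi'$ is also conditionally unbiased. Symmetrization, (1) and Jensen's inequality give $\mathbb E\sup_h(\Phi-\hat\Phi')(h)\le2K\sqrt{5d/m}\le\epsilon/8$. □

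**Lemma 2.** *If the cells have diameter at most $\xi/L$ and $M\ge2m$, then*
$$q^*(M,0)\le m\min\Big\{1,\ 2\kappa+\frac{8R}{\xi^2M}\Big\}^2.$$

*Proof.* Use Voting, and let $\mathcal F$ consist of the voters and their labels. Then $D_{\mathcal F}=D$, so it suffices to verify (5) with $A=2\kappa+8R/(\xi^2M)$.

Fix $X_1=x$ and the locations of the $j$ voters in its cell. Each vote has mean within $\xi$ of $\pi(x)$. Note that $(a+b)/2=a+2\xi=b-2\xi$.

If $\min\{\pi(x),1-\pi(x)\}<a$, Hoeffding's inequality shows that the vote is indecisive with probability at most $e^{-2\xi^2j}$. Hence $\mathbb Er_1\le\kappa+2\mathbb Ee^{-\xi^2j}$.

If $x\notin E$, the teacher gives $p(x)$ probability at least $b$ at $x$. A decisive wrong vote then has probability at most $e^{-2\xi^2j}$ and contributes at most $e^{-\xi^2j}$ to the second term of (5). For an indecisive vote, that term is at most $r_1$.

The left side of (5) is therefore at most $2\kappa+5\mathbb Ee^{-\xi^2j}$. There are at least $M/2$ voters, and $1-e^{-\xi^2}\ge\xi^2/2$, so
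$$\mathbb Ee^{-\xi^2j}\le\sum_{\text{cells }c}D(c)e^{-\xi^2MD(c)/4}\le\frac{4R}{e\xi^2M}.\qquad\square$$

For Grouping we need one rule $(g,r)$ that works for all mild tasks. Choose $\xi_k\in(0,(b-a)/2)$ so small that $a'=a+\xi_k$ and $b'=b-\xi_k$ satisfy
$$\mathrm{bc}(a',b')^k\le2\,\mathrm{bc}(a,b)^k,\qquad \mathrm{bc}(a',1-a')^k\le2\,\mathrm{bc}(a,1-a)^k.$$
Let $\mathcal M[u,u']$ be the set of mixtures of product distributions on $\{0,1\}^k$ whose coordinate means lie in $[u,u']$. Let $\mathcal Q$ be the compact convex set of pairs $(Q_0,Q_1)$ of measures with
$$Q_0\in\mathcal M[0,a']+\kappa\mathcal M[0,1-b'],\qquad Q_1\in\mathcal M[1-a',1]+\kappa\mathcal M[b',1].$$

**Lemma 3.** *There are $g:\{0,1\}^k\to[0,1]$ and $r:\{0,1\}^k\to(0,1]$ such that every $Q\in\mathcal Q$ satisfies*
$$F(g,r;Q):=\sum_{v,y}Q_y(v)\Big(r(v)+\frac{(y-g(v))^2}{r(v)}\Big)\le11\beta_k.$$

*Proof.* We start with a standard bound on affinities (see [6]). Let $0<u<u'<1$, $P\in\mathcal M[0,u]$ and $P'\in\mathcal M[u',1]$. Put $\Lambda(v)=\prod_i\lambda(v_i)$, where $\lambda(1)=\sqrt{u'/u}$ and $\lambda(0)=\sqrt{(1-u')/(1-u)}$. By monotonicity in each coordinate mean, both $\mathbb E_P\Lambda$ and $\mathbb E_{P'}\Lambda^{-1}$ are at most $\mathrm{bc}(u,u')^k$. Cauchy–Schwarz gives $\sum_v\sqrt{P(v)P'(v)}\le\mathrm{bc}(u,u')^k$.

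By subadditivity of the square root, every $Q\in\mathcal Q$ therefore has
$$\sum_v\sqrt{Q_0(v)Q_1(v)}\le\mathrm{bc}(a',1-a')^k+2\sqrt\kappa\,\mathrm{bc}(a',b')^k+\kappa\le4\beta_k.$$
Let $r_0=\mathrm{bc}(a,1-a)^k$. For fixed $Q$, take $g=Q_1/(Q_0+Q_1)$, with $0/0=0$, and $r=\max\{r_0,\sqrt{g(1-g)}\}$. The total mass of $Q$ is at most 3, so $F\le3r_0+2\sum_v\sqrt{Q_0Q_1}\le11\beta_k$.

On the compact set where $0\le g\le1$ and $r_0\le r\le1$, the function $F$ is continuous, jointly convex in $(g,r)$ and linear in $Q$. The minimax theorem [11] gives a single pair $(g,r)$ for all $Q$. □

**Lemma 4.** *If the cells have diameter at most $\xi_k/L$, $U\ge N$ and $M\ge2\vartheta N$, then $q^*(M,U)\le m(12\beta_k+\epsilon)^2$.*

*Proof.* Use Grouping. Imagine that $S$ is unlimited and that every pool point carries a weak label, which is revealed only if the point came from $S$. Let $\mathcal F$ be the pool with all these labels.

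At most $kR\le\epsilon N/64$ points are discarded, so $G\ge N/(2k)$. Given $\mathcal F$, each group is complete independently with probability $\vartheta^k$, and $G\vartheta^k\ge2m$. Also $\vartheta N\ge4m$. By Chernoff bounds, the actual algorithm stops early with probability at most $2e^{-m/4}\le\epsilon/8$.

Given $\mathcal F$ and the number of complete groups, the complete groups form a uniformly random subset of all groups. The injection is then a uniform injection into the set of all groups, so the selected groups are independent and uniform. We may thus couple the algorithm with an ideal one that draws independent uniform groups, so that the two agree unless the former stops early. For the ideal algorithm, $D_{\mathcal F}$ is uniform on the grouped points.

Each pool point is selected with probability at most $\frac{64}{63N}$, so the law of $X_1$ is at most $\frac{64}{63}D$. Given all locations and the selection, the entries of $V_1$ are independent, with means within $\xi_k$ of $\pi(X_1)$. A point outside $E$ with label 0 has $\pi\le1-b$, and apart from a set of mass at most $\kappa$ it has $\pi<a$. The case of label 1 is symmetric. Hence the law of $(V_1,p(X_1))$, restricted to $X_1\notin E$, is at most $\frac{64}{63}$ times a member of $\mathcal Q$. By Lemma 3, (5) holds with $A=12\beta_k+\epsilon$.

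Finally, let $\Phi_D(h)=\int h(1-2p)\,dD$. Applying (1) to the pool and accounting for the discarded points gives
$$\mathbb E\sup_h|\Phi(h)-\Phi_D(h)|\le2K\sqrt{d/N}+2kR/N\le\epsilon/16.$$
By Lemma 1, the expected excess error under $D$ is at most $\frac\epsilon8+\frac{64}{63}\cdot\frac\epsilon2+2\cdot\frac\epsilon{16}+\frac\epsilon8<\epsilon$. □

### 5.2 A guessing game

A *box game* has $J$ boxes, divided into $d$ equal blocks, and a hidden uniform vector $\sigma\in\{\pm1\}^d$. Box $c$ lies in block $i(c)$ and has a visible part $V_c$ and a content $Y_c$. Given $\sigma$, the pairs $(V_c,Y_c)$ are independent. The law of $V_c$ does not depend on $\sigma$, and given $V_c=v$ the content has law $P_{\sigma_{i(c)}}(\cdot|v)$. With $P_0=(P_++P_-)/2$, the *information* of the game is
$$\sup_v\chi^2\big(P_\pm(\cdot|v)\,\big\|\,P_0(\cdot|v)\big).$$
We need the supremum because a learner may query only the most promising boxes, however rare they are.

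**Lemma 5.** *Let a random task be defined jointly with a box game of information at most $I$, and let $H=\{h_\omega:\omega\in\{\pm1\}^d\}$ be a fixed class. Assume the following.*

*(a) The task is mild with probability at least $0.95$.*

*(b) Samples $S,T$ can be generated from the visible parts and independent randomness, so that the law of $(\sigma,\text{task},S,T)$ is within total variation $0.05$ of its law under true sampling. The label of each generated point is known in advance or can be found by opening one box.*

*(c) For some $w>0$ with $J\ge100w^2d/\epsilon^2$, we have $\mathrm{Err}(h_\omega)=W-\frac w{2J}\sum_c\omega_{i(c)}O_c$. Here $W$ does not depend on $\omega$, and given $\sigma$ the $O_c\in[-1,1]$ are independent with $w\,\sigma_{i(c)}\mathbb E[O_c|\sigma]\ge200\epsilon$.*

*Then $q^*(M,U)\ge d/(2000I)$.*

*Proof.* The class $H$ has VC-dimension at most $d$. Suppose it has a learner as in Definition 2 with $q\le d/(2000I)$. Stop the learner before it exceeds $10q$ queries. By Markov's inequality, on each mild task the stopped learner has excess error above $10\epsilon$ with probability at most $0.2$.

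Run it on the generated samples, and let $h_{\hat\sigma}$ be its output. Let $\mathbb P_\sigma$ be the law of the transcript, and let $\mathbb P_{\sigma,i}$ be that law when block $i$ uses $P_0$. If $N_i$ boxes are opened in block $i$, the chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma,i})\le I\,\mathbb E_\sigma N_i$. The law $\mathbb P_{\sigma,i}$ does not depend on $\sigma_i$. By Pinsker's and Jensen's inequalities, the expected fraction of correct coordinates of $\hat\sigma$ is at most
$$\tfrac12+\sqrt{10qI/(2d)}\le0.55.$$
So at least $d/10$ coordinates are wrong with probability at least $0.35$. Under true sampling, this probability is at least $0.3$.

Put $G_i=\frac wJ\sum_{c:i(c)=i}\sigma_iO_c$. Then $\mathrm{Err}(h_{\hat\sigma})-\mathrm{Err}(h_\sigma)$ is the sum of $G_i$ over the wrong coordinates. Given $\sigma$, each $G_i$ has mean at least $200\epsilon/d$ and variance at most $w^2/(Jd)$. Hence $\sum_i|G_i-\mathbb E[G_i|\sigma]|$ has mean at most $w\sqrt{d/J}\le\epsilon/10$, and is below $10\epsilon$ with probability at least $0.99$.

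Thus, with probability at least $0.3-0.01-0.05>0.2$, the task is mild and the excess error exceeds $10\epsilon$. This is a contradiction. □

The same proof covers learners that have a fixed query budget and achieve excess error $\epsilon$ with probability $0.8$.

### 5.3 Hard distributions

On the cube, a *site* is a pair of points $z_c,z_c'$ of equal mass at distance at most $\rho$. Its *orientation* is $O_c=p(z_c)-p(z_c')$. The site is *pure* if $O_c=0$ and *split* otherwise. Define $h_\omega$ by $h_\omega(z_c)-h_\omega(z_c')=\omega_{i(c)}$, with $h_\omega=0$ off the sites. A site of mass $\mu$ then contributes $\frac\mu2(1-\omega_{i(c)}O_c)$ to the error. A split site has *bias* $\delta$ if its orientation is a random sign with mean $\delta\sigma_{i(c)}$.

We begin with a bound that no amount of weak data can improve.

**Lemma 6.** *On $[0,1]^n$, if $L\ge40/a$ and $\epsilon\le\kappa/200$, then $q^*(M,U)\ge c\,\kappa^2d/\epsilon^2$ for all $M,U$, where $c>0$ is universal.*

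*Proof.* Let $\rho=1/20$. Put atoms of mass $\mu=(1-\kappa)/2$ at $0$ and at the unit vector $e_1$, with labels 0 and 1. Let $J\ge100d/\epsilon^2$ be a multiple of $d$. Place $J$ split sites in $B_{\rho/2}(e_1/2)$, each of mass $\kappa/J$, with independent orientations of bias $\delta=200\epsilon/\kappa$. Choose $t$ by (4).

By (2) and (3), the task is mild. Neither $D$ nor the values of $\pi$ on its support depend on the orientations. Lemma 5 applies with empty visible parts, $Y_c=O_c$, $w=\kappa$ and $I=\delta^2$. □

The next construction shows why the covering number is needed. The informative sites are light, and they are mixed with heavier sites that carry no information. Whatever pattern of weak labels the learner looks for, it finds that pattern mostly at heavy sites.

**Lemma 7.** *There are $c,C>0$, depending only on $n$ and $a$, such that on $[0,1]^n$, if $L\ge C$, $\epsilon\le c\kappa$ and $M\ge d/\epsilon^2$, then*
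$$q^*(M,0)\ge c\,\frac d{\epsilon^2}\min\{1,L^n/M\}^2.$$

*Proof.* Write $R=L^n$. Let $\rho=C_1/L$ with $C_1=\max\{1/a,2^ne^3\}$. For large $L$ we have $\rho<1/100$, and the slab $\{1/3\le x_1\le2/3\}$ has room for $2c_1R$ sites more than $4\rho$ apart, where $c_1=c_1(n,a)\in(0,1/2]$.

By Lemma 6 we may assume $\kappa\le c_2\min\{1,R/M\}$, for a constant $c_2(n,a)$ as small as we wish. Then $c_1R\ge100\kappa d/\epsilon^2\ge d$ and $R\ge\epsilon M\ge\sqrt M$. Use $J$ sites, where $J\in[c_1R,R]$ is a multiple of $d$. Put
$$\lambda=\min\Big\{10^{-4},\frac J{2M}\Big\},\quad \mu=\frac\lambda J,\quad w=\frac\kappa2,\quad \theta=\frac w{a\lambda},\quad \delta=\frac{400\epsilon}w.$$
For small $c_2$ and $c$ we have $\theta\le1$ and $\delta\le1$. Also $10^{-4}R^{-2}\le\mu\le1/(2M)\le\epsilon^2$. Choose $t$ by (4).

*The task.* Independently, each site is

- pure with label 0 and mass $\mu$, with probability $1/4$;
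- pure with label 1 and mass $\mu$, with probability $1/4$;
- split with bias $\delta$ and mass $w/J$, with probability $1/2$.

The remaining mass goes to two reservoirs. Let $\nu_0$ be the probability measure with density proportional to $e^{-\|x\|/\rho}$ on the part of the cube where $\|x\|\le1/4$. Let $\nu_1$ be its reflection in the hyperplane $x_1=1/2$. Add the measure $m_y\nu_y$ with label $y$, choosing $m_y$ so that each label has total mass exactly $1/2$. Then $m_y\in[0.49,0.5]$. Condition (c) of Lemma 5 holds by construction.

*Mildness.* A ball of radius $2\rho$ meets at most one site or reservoir. If it meets a site, its mass is at most $\mu\le t/a$. If its center $x$ lies in a reservoir, convexity of the reservoir and the form of the density give $D(B_{2\rho}(x))\le2^ne^3D(B_\rho(x))$. If it meets a reservoir but is centered outside it, its mass is at most $C_n\rho^{-n}e^{-1/(4\rho)}$, where $C_n$ denotes a constant depending only on $n$. This is below $t$ for large $L$, because $t\ge10^{-4}aL^{-2n}$. By (3), $\pi$ is $L$-Lipschitz.

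By (2), $|\pi-p|\le1/2$ on the support, so $D(E)=0$. We have $|\pi-p|\le a/2$ on pure sites, and at reservoir points $x$ with $D(B_\rho(x))\ge\mu$. To bound the mass of the other reservoir points, take a grid of cubes $\Omega$ with diameter in $[\rho/2,\rho]$. These points lie in cubes of mass less than $\mu$. Since $\nu_0(\Omega)\le C_ne^{-\mathrm{dist}(0,\Omega)/\rho}$, their total mass is at most
$$2\sum_\Omega\sqrt{\mu\,\nu_0(\Omega)}\le C_n\sqrt\mu\le C_n\epsilon\le\kappa/2.$$
The split sites have mass at most $\kappa/2$. So the task is always mild.

*Generating the sample.* Consider a weak sample of Poisson size with mean $2M$. Except with probability $e^{-M/4}\le0.01$, a sample of size $M$ can be extracted from it. Given the task, its restrictions to different sites and reservoirs are independent. Let $V_c$ be its restriction to site $c$, that is, the four counts of point and weak label. Let $Y_c$ list the true labels of the points that occur in $V_c$. Split sites have $\pi=1/2$, so the law of $V_c$ does not depend on $\sigma$.

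Generate the reservoir parts with the fixed value $\bar m=\mathbb Em_y$ in place of $m_y$. Write $\Psi(x)=\int f_\rho(x,z)\,d\nu_y(z)$. By (2), wrong and correct weak labels in reservoir $y$ have intensities
$$2Mm_y\frac{t/2}{t+m_y\Psi}\,d\nu_y\qquad\text{and}\qquad2Mm_y\frac{t/2+m_y\Psi}{t+m_y\Psi}\,d\nu_y.$$
The logarithm of each has derivative in $[0,2]$ with respect to $\log m_y$. So the square root of the ratio of true to generated intensity is within $|m_y/\bar m-1|$ of 1. The total variation between two Poisson processes is at most the $L^2$ distance between the square roots of their intensities. Since $\mathrm{Var}(m_y)\le J\mu^2/4$ and $2M\mu\le1$, the substitution costs at most
$$\Big(\sum_y2M\,\mathrm{Var}(m_y)/\bar m\Big)^{1/2}\le(\lambda/0.98)^{1/2}<0.02$$
in total variation. This proves (b).

*Information.* Suppose $V_c$ contains $j\ge1$ examples; otherwise $Y_c$ is empty. Let $\alpha$ be the posterior probability that the site is split, and $\alpha_y$ the posterior probability that it is pure with label $y$. Each of the four counts has mean $2Mw/(4J)$ for a split site and at least $2M\mu a/4$ for a pure site. The ratio is at most $\theta$. As $2M\mu\le1$, Bayes' rule gives
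$$\alpha\le2e\,\theta^j\alpha_y\qquad(y=0,1).$$
If only one point of the site occurs, $Y_c$ is a single bit, and
$$\chi^2=\sum_y\frac{(\delta\alpha/2)^2}{\alpha_y+\alpha/2}\le e^2\delta^2\theta^2.$$
If both occur, then $j\ge2$ and $\chi^2=\delta^2\alpha\le2e\,\delta^2\theta^2$. So we may take $I=8\delta^2\theta^2=8(400\epsilon/(a\lambda))^2$. Since $\lambda$ is at least a constant times $\min\{1,R/M\}$, Lemma 5 finishes the proof. □

A large unlabeled sample would expose the light sites. The two remaining constructions therefore give all boxes equal mass. They use the following fact. If $M\le\frac15J^{k/(k+1)}$ points fall uniformly into $J$ boxes, then
$$\Pr(\text{some box receives more than }k\text{ points})\le M^{k+1}/J^k\le0.04. \tag{6}$$

**Lemma 8.** *There are $c,C>0$, depending only on $n$ and $a$, such that on $[0,1]^n$, if $k\ge1$, $\epsilon\le\kappa/400$, $L^n\ge Cd/\epsilon^2$ and $M\le cL^{nk/(k+1)}$, then $q^*(M,U)\ge c\,\kappa a^{k/2}d/\epsilon^2$ for every $U$.*

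*Proof.* Let $\rho=1/(aL)$. Take $2J$ sites more than $4\rho$ apart, where $J\ge100d/\epsilon^2$ is a multiple of $d$ of order $L^n$. Give each mass $\mu=1/(2J)$, and choose $t$ by (4).

A box consists of two sites. Independently in each box, the first site is split with probability $\kappa/2$, with bias $\delta=400\epsilon/\kappa$, and is otherwise pure with a uniform label. On the second site, both $p$ and $h_\omega$ are the complements of their values on the first. Thus $D(p=1)=1/2$, and (c) holds with $w=1$. By (2), (3) and a Chernoff bound, the task is mild except with probability $e^{-\kappa J/6}<0.05$.

Let $V_c$ be $k$ independent weak labels of the first site, and let $Y_c$ be its true labels. The marginal is fixed, and complementing a weak label of the first site gives a weak label of the second. So (6) implies (b).

By the AM–GM inequality, every $v$ has probability at least $(\frac a2(1-\frac a2))^{k/2}\ge2^{-k}a^{k/2}$ given that the site is pure. It has probability $2^{-k}$ given that the site is split. The posterior probability of a split is therefore at most $\kappa a^{-k/2}$. Apply Lemma 5 with $I=\delta^2\kappa a^{-k/2}$. □

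To match Lemma 4, we need a domain on which an expert query does not also reveal the teacher's confidence. We let that confidence be set by points too light to be sampled.

**Lemma 9.** *For each $k\ge1$ there is $\epsilon_k>0$, depending only on $a,b,\kappa,k$, with the following property. If $\epsilon\le\epsilon_k$ and $R\ge200d/\epsilon^2$, there is a subset of Hilbert space, made of $R$ cells of diameter at most $\xi_k/L$, on which*
$$q^*(M,U)\ge c\,\beta_k^2d/\epsilon^2$$
*for every $U$ and every $M\le\frac1{10}R^{k/(k+1)}$. The constant $c>0$ is universal.*

*Proof.* *The game.* Each box has a type $(u,y)\in(0,1)\times\{0,1\}$. Its content is $y$. Its visible part consists of $k$ independent Bernoulli$(u)$ bits, with law $\ell_u(v)=u^{|v|}(1-u)^{k-|v|}$.

Choose $a_1\in(0,a)$ and $b_1\in(b,1/2)$ such that $\mathrm{bc}(a_1,1-a_1)^k$ and $\mathrm{bc}(a_1,b_1)^k$ are at least half of their values at $a,b$. Choose distinct $u_0,\dots,u_k\in(0,a)$. Let $\Gamma$ be the distribution on types that puts

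- mass $1/4$ on each of $(a_1,0)$ and $(1-a_1,1)$;
- mass $\kappa/4$ on each of $(b_1,0)$ and $(b_1,1)$;
- the remaining mass evenly on the types $(u_j,0)$ and $(1-u_j,1)$.

Let $Q_y(v)$ be the resulting probability of $(v,y)$, and let $\beta=\sum_v\sqrt{Q_0(v)Q_1(v)}$. Keeping only one type for each label shows that
$$\beta\ge\tfrac14\max\{\mathrm{bc}(a_1,1-a_1)^k,\ \sqrt\kappa\,\mathrm{bc}(a_1,b_1)^k,\ \kappa\}\ge\beta_k/24.$$

The matrix $(u_j^i(1-u_j)^{k-i})_{0\le i,j\le k}$ is a rescaled Vandermonde matrix, and $Q_y(v)$ depends only on $|v|$. So there are signed measures $\tau_0$ on $\{u_j\}$ and $\tau_1$ on $\{1-u_j\}$ with
$$\int\ell_u(v)\,d\tau_y(u)=\sqrt{Q_0(v)Q_1(v)}/\beta\qquad\text{for all }v.$$
Summing over $v$ shows that both have total mass 1. For small $\epsilon$,
$$\Gamma_\pm=\Gamma\pm200\epsilon\,(\tau_1\otimes\delta_{y=1}-\tau_0\otimes\delta_{y=0})$$
are probability distributions. Let $J\in[R/2,R]$ be a multiple of $d$, and draw the type of box $c$ independently from $\Gamma_{\sigma_{i(c)}}$.

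The two perturbations cancel in the law of $V_c$. For every $v$,
$$\chi^2=\frac{\big(200\epsilon\sqrt{Q_0(v)Q_1(v)}/\beta\big)^2}{Q_0(v)Q_1(v)}=\Big(\frac{200\epsilon}\beta\Big)^2.$$
Moreover, $O_c=2Y_c-1$ has conditional mean $400\epsilon\,\sigma_{i(c)}$.

*The domain.* Let $e_*,e_0,e_1,\dots$ be orthonormal, and put $\rho=\xi_k/(2L)$ and $o_c=ce_*/L$ for $c=1,\dots,R$. Cell $c$ consists of two *hubs* $o_c\pm\rho e_0/2$ and the *leaves* $o_c+\rho e_j$, $j\ge1$. Within a cell, the hub–hub distance is $\rho$, the hub–leaf distance is $\sqrt5\rho/2$, and the leaf–leaf distance is $\sqrt2\rho$. Different cells are at least $1/L$ apart.

Let $\zeta\in(0,1/2)$ be small. Use the landfill similarity that equals 1 up to distance $\rho$, equals $\zeta^2$ at $\sqrt5\rho/2$, and has floor $\zeta^4/R$. It reaches its floor before distance $\sqrt2\rho$.

*The task.* Give mass $1/J$ to each of the first $J$ cells. In a cell of type $(u,y)$, put a fraction $\zeta u$ of this mass on one hub, with label 1, and a fraction $\zeta(1-u)$ on the other, with label 0. Spread the rest evenly over the first $\lceil\zeta^{-4}\rceil$ leaves, all with label $y$.

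Measure mass in units of $1/J$. In the average that defines $\pi$ at a hub, the two hubs of its cell have weight $\zeta$, and everything else has weight at most $2\zeta^2$. At a leaf, these weights are $\zeta^3$ and at most $2\zeta^4$. The hubs have average label $u$, so $|\pi-u|\le2\zeta$ throughout the cell. On unused cells, $\pi$ is constant.

If $4\zeta\le L\rho$, then $\pi$ is $L$-Lipschitz. For small $\zeta$, the only support points in $E$ are hubs, so $D(E)\le\zeta\le\epsilon/8$. Likewise, the only used cells with uncertainty at least $a$ are those with $u=b_1$. There are none if $\kappa=0$. Otherwise their mass exceeds $\kappa$ with probability at most $e^{-\kappa J/6}<0.05$, provided $\epsilon_k\le\kappa$. This proves (a).

Generate $S$ and $T$ uniformly on the leaves that carry mass, taking the weak labels in cell $c$ from $V_c$. By (6), the cost in total variation is at most $0.04+3\zeta(M+U)$, which is below $0.05$ for small $\zeta$. This proves (b).

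Let $h_\omega=(1+\omega_{i(c)})/2$ on the leaves of each used cell $c$, and $h_\omega=0$ elsewhere. Then (c) holds with $w=1-\zeta$. Lemma 5 with $I=(200\epsilon/\beta)^2$ gives the claim. □

### 5.4 Sample complexity

We can now state the trade-off for a learner without a large unlabeled sample.

**Theorem 1.** *Let $\mathcal X=[0,1]^n$. There are $c,C>0$, depending only on $n,a,b$, such that whenever $L\ge C$, $\epsilon\le c\kappa$, $M\ge Cd/\epsilon^2$ and $0\le U\le M$,*
$$c\,\frac d{\epsilon^2}\min\Big\{1,\kappa+\frac{L^n}M\Big\}^2\ \le\ q^*(M,U)\ \le\ C\,\frac d{\epsilon^2}\min\Big\{1,\kappa+\frac{L^n}M\Big\}^2.$$

*Proof.* For the upper bound, apply Lemma 2 to a grid of $\lceil\sqrt nL/\xi\rceil^n$ cells. For the lower bound, note that $q^*(M,U)\ge q^*(2M,0)$, since weak labels can be ignored. Then combine Lemmas 6 and 7. □

**Corollary 1.** *Under the conditions of Theorem 1, as $\kappa\to0$, the bound $q^*=O(\kappa d/\epsilon^2)$ of [13] holds if and only if $M=\Omega(L^n/\sqrt\kappa)$. The best possible order, $\kappa^2d/\epsilon^2$, is attained if and only if $M=\Omega(L^n/\kappa)$.*

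With a large unlabeled sample, the trade-off is as follows.

**Theorem 2.** *There are universal $c,C>0$ such that the following holds. Let $k\ge1$, let $\epsilon$ be sufficiently small in terms of $a,b,\kappa,k$, and let $R\ge200d/\epsilon^2$. Suppose that $U\ge CkR/\epsilon$ and*
$$Ck\Big(\frac d{\epsilon^2}\Big)^{1/k}\Big(\frac R\epsilon\Big)^{1-1/k}\le M\le\frac1{10}R^{1-1/(k+1)}.$$
*Then $q^*(M,U)\le C\beta_k^2d/\epsilon^2$ on every domain that can be partitioned into $R$ cells of diameter at most $\xi_k/L$. On some such domain, $q^*(M,U)\ge c\beta_k^2d/\epsilon^2$.*

*Proof.* Take $\epsilon\le\min\{\epsilon_k,\beta_k\}$. We have $N=O(kR/\epsilon)$ and $2\vartheta N=2(4km)^{1/k}N^{1-1/k}$, so Lemma 4 gives the upper bound. Lemma 9 gives the lower bound. □

On the cube, we can locate the exponent at which the full saving becomes available.

**Corollary 2.** *Let $\mathcal X=[0,1]^n$, and fix $d$, $0<\kappa\le a$ and $\epsilon\le\kappa/400$. There are $c,C>0$, depending only on $n,a,b$, such that for all sufficiently large $L$:*

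1. *If $M\ge L^{n(1-c/\log(1/\kappa))}$ and $U$ is large enough, then $q^*(M,U)\le C\kappa^2d/\epsilon^2$.*
2. *If $M\le L^{n(1-C/\log(1/\kappa))}$, then $q^*(M,U)\ge c\kappa^{3/2}d/\epsilon^2$ for every $U$.*

*Proof.* Some $k=O(\log(1/\kappa))$ has $\beta_k\le3\kappa$. For large $L$, Lemma 4 applies to this $k$ whenever $M\ge L^{n(1-1/(2k))}$. This gives the first claim. For the second, apply Lemma 8 with $k=\lfloor\log\kappa/\log a\rfloor$. This choice has $a^k\ge\kappa$ and $1/(k+1)<\log(1/a)/\log(1/\kappa)$. □

**Discussion.** The weak sample in [13] does two jobs. It supplies several opinions on nearly identical points, and it ensures that the points with several opinions are representative of $D$. Our results separate the costs of these jobs. By Lemma 7, saving more than a constant factor requires a total number of points at least of the order of the covering number. By Lemma 4, for large $R$ only a polynomially small random fraction of those points needs weak labels.

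The stairs of Theorem 2 are determined up to universal constants. For $\kappa=0$, consecutive values of $\beta_k^2$ have ratio $4a(1-a)$. When $a$ is small, the drop at each step therefore exceeds any variation along a stair.

## 6 Concluding remarks

We have determined how weak labels trade against expert queries for proper learners and worst-case classes. Several questions remain. On a cube of fixed dimension with many unlabeled points, Lemmas 4 and 8 leave a gap in the heights of the stairs. Our Lipschitz condition concerns the task at hand, as in Theorem 1 of [13]. Requiring one constant for all distributions under a given similarity is a stronger assumption and might allow smaller samples. Finally, an improper learner could keep the teacher's decisive votes as part of its classifier, and its trade-off may be different.
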